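# One Inoffensive Item Suffices: Exact Relaxations for Recommendation under Attraction, Aversion, and Social Influence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommendations change the interests of those who receive them, and social influence spreads these changes. Lu, Ioannidis, Bhagat, and Lakshmanan expressed the best stationary strategy in this setting as a nonconvex quadratic program. Its semidefinite relaxation was exact in all their experiments, and they asked how generally this holds. We determine the inherent user profiles for which exactness is guaranteed. In their large-catalog model, the relaxation is exact for every network and every mix of attraction and aversion if and only if some item is *inoffensive*: no user's inherent profile has a negative inner product with it. The whole set of attainable utility vectors is then convex, and for fixed accuracy and strength of influence, a near-optimal strategy can be found from such an item in nearly linear time. In contrast, with two or more features, every fixed finite set of rational profiles that lacks an inoffensive item makes the problem NP-hard to approximate. Finally, when the convex hull of the catalog is a box, we give an additive approximation scheme for arbitrary profiles.

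**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; H.2.8 [Database Applications]: Data Mining

**Keywords:** Recommender Systems; Interest Evolution; Semidefinite Programming; Hidden Convexity

## 1. INTRODUCTION

A recommender shapes the tastes it tries to serve. Some users grow fond of what they are shown, others tire of it, and both pass their new interests on to friends. The item that best suits one user may therefore make many others harder to satisfy.

Lu et al. [16] modeled these effects and showed that steady state welfare is a quadratic function of the recommender's strategy. They proposed a semidefinite programming (SDP) relaxation, with a rounding that loses less than $4/7$ of the range between the best and worst welfare. They also identified a few exactly solvable cases, such as attraction dominating for every user with all profiles nonnegative. Yet the relaxation had a rank-one solution in every experiment, including those that mixed attraction with aversion. They left two algorithmic problems open: establishing exactness more widely, and exploiting the sparsity of the network.

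Aversion appears to stand in the way. It creates negative couplings between users, as in Max-Cut, and the objective need be neither concave nor supermodular. We show that these couplings are harmless. They arise by composing a sign at each user with a nonnegative averaging process, and the sign can be handled one user at a time. What matters is whether the users' inherent profiles lie in a common half-space.

All our results concern the stationary strategies of [16]. Our contributions are as follows.

- We characterize exactness in the large-catalog model. The SDP is exact for all networks and behaviors if and only if an inoffensive item exists. In that case every utility vector of the relaxation is attained, so fair objectives such as max-min welfare are convex problems too. A much smaller relaxation, with one block per user and per edge, is already exact (Section 4).
- Given an inoffensive item, we find a strategy within $\varepsilon$ per user of the optimum in $O(md\log n)$ arithmetic operations, for fixed $\varepsilon$ and fixed strength of influence. Here $n$, $m$, and $d$ count users, edges, and features (Section 5).
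- We show that the same condition separates easy from hard. For $d\ge2$ and any fixed finite set of rational profiles without an inoffensive item, achieving some constant error per user is NP-hard (Section 6).
- For catalogs whose convex hull is a box, which includes $d=1$, we give an additive approximation scheme with no condition on the profiles (Section 7).

The condition is mild. It holds whenever the model predicts a nonnegative inherent rating of some one item by all users. It is also fragile in the worst case: a single user who violates it can make the problem NP-hard.

## 2. RELATED WORK

Recommendation under evolving interests has been studied as a bandit problem [17], through geometric preference dynamics [8], and as optimal control over a network [18]. These works change the model or the objective. We keep both as in [16].

Exact SDP relaxations are known under sign conditions on the coefficients [14, 23], under their extension to cycles of the interaction graph [21], for certain forest structures [2], and for certain diagonal or random programs [7]. Kojima et al. [15] assemble exact relaxations from exact sparse pieces. Beck's theorem on quadratic matrix programming [4] covers our problem when $n\le d$. In our setting $n$ is arbitrary, the Hessian is dense, and every triangle of users may violate the sign condition (Section 4.3).

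The closest work technically is on direct-current power flow. Conic relaxations are exact there under suitable conditions [11], the set of feasible power demands is convex [9, 13], and a feasible demand has a dominant "high-voltage" solution [13, 19]. With one feature, our interests, items, and utilities behave like voltages, currents, and powers. Lemma 2 adapts the high-voltage solution to directed networks with bounded currents. The new step is to absorb *all* the slack of a multidimensional relaxation into one feature, without changing any utility or exceeding any norm bound.

Our convergence analysis follows the pattern used for hidden convex problems [10]. That theory assumes a convexifying change of variables with a Lipschitz inverse. We have no such map, and Lemma 4 replaces it.

Section 7 uses relaxation to probability measures and rounding by a common quantile, as Bach [3] does for continuous submodular minimization. Burer et al. [6] study SDP relaxations for the quadratic case. Both require a sign pattern that our objective lacks.

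## 3. PROBLEM FORMULATION

Bold letters denote profiles, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are entrywise. We write $\mathrm{Gram}(\mathbf p,\mathbf q)$ for the $2\times2$ matrix of inner products of $\mathbf p$ and $\mathbf q$.

### 3.1 Interests and Utilities

We recall the model of [16]. At each step, user $i$ copies a neighbor with probability $\beta<1$, choosing $j$ with probability $P_{ij}$. Otherwise she follows her inherent interests, is attracted to past suggestions, or is averse to them, with probabilities $\alpha_i,\gamma_i,\delta_i$ that sum to one. Her mean inherent profile is $\mathbf u_i^0\in\mathbb R^d$. The stochastic matrix $P$ has $m$ nonzero entries.

The recommender draws her items independently from a fixed distribution with mean $\mathbf v_i$. In the large-catalog model, which we use until Section 7, a *strategy* is any matrix $V\in\mathbb R^{n\times d}$ whose rows satisfy $\|\mathbf v_i\|\le1$. Put

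$$\mathbf b_i=(1-\beta)\alpha_i\mathbf u_i^0,\qquad s_i=(1-\beta)(\gamma_i-\delta_i),\qquad W=\beta P,\qquad R=(I-W)^{-1}.$$

By Theorem 1 of [16] and its proof, the mean steady state interests are the unique solution of

$$\mathbf u_i=\mathbf b_i+s_i\mathbf v_i+\sum_jW_{ij}\mathbf u_j. \tag{1}$$

In matrix form, $U=R(B+SV)$ with $S=\mathrm{diag}(s)$. User $i$ has utility $f_i(V)=\langle\mathbf u_i,\mathbf v_i\rangle$, and the social welfare is $G(V)=\sum_if_i(V)$. Let $\mathcal F\subset\mathbb R^n$ be the set of utility vectors $f(V)$ of all strategies.

Dividing $B$ and $S$ by $\max(1,\max_i\|\mathbf u_i^0\|)$ divides all utilities by the same number. We measure additive errors in this unit, and so assume

$$\|\mathbf b_i\|+|s_i|\le1-\beta. \tag{2}$$

Then $\|\mathbf u_i\|\le1$, each row of $RS$ has absolute sum at most one, and moving every row of $V$ by at most $\tau$ changes each utility by at most $2\tau$.

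### 3.2 Inoffensive Items

A unit vector $\mathbf e\in\mathbb R^d$ is *inoffensive* if $\langle\mathbf u_i^0,\mathbf e\rangle\ge0$ for all $i$. We then write $a_i=\langle\mathbf b_i,\mathbf e\rangle\ge0$ and call $\min_ia_i$ the *margin*.

### 3.3 Two Relaxations

The SDP of [16] has a variable

$$Y=\begin{bmatrix}X&x\\x^T&y_0\end{bmatrix}\succeq0$$

of order $nd+1$. Here $x$ stacks the columns of a matrix $V$, and $X$ has $n\times n$ diagonal blocks $X^1,\dots,X^d$. The constraints are $y_0\le1$ and $\sum_kX^k_{ii}\le1$. The objective is the sum of the relaxed utilities

$$f_i(Y)=\Big[R\Big(BV^T+S\sum_kX^k\Big)\Big]_{ii}.$$

Let $\mathcal F_{\rm sdp}$ be the set of vectors $f(Y)$ with $Y$ feasible.

A *lifted strategy* is a strategy $[V,Z]$ that uses any number of extra features, on which every $\mathbf b_i$ is zero.

**LEMMA 1.** *$\mathcal F_{\rm sdp}$ is the set of utility vectors of lifted strategies.*

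PROOF. The utilities of $[V,Z]$ form the diagonal of $R(BV^T+S(VV^T+ZZ^T))$. If $Y$ is feasible, raising $y_0$ to one and taking a Schur complement gives $X\succeq xx^T$. Hence $\sum_kX^k-VV^T=ZZ^T$ for some $Z$, and $[V,Z]$ is a lifted strategy with utilities $f(Y)$. Conversely, given $[V,Z]$, add $ZZ^T$ to the first diagonal block of $(x,1)(x,1)^T$. ∎

Our second relaxation looks only at single users and edges. Its variables are $U,V\in\mathbb R^{n\times d}$, $z,f\in\mathbb R^n$, and a number $c_{ij}$ for each $W_{ij}>0$.

LOCAL RELAXATION: require (1) and

$$\begin{bmatrix}z_i&f_i\\f_i&1\end{bmatrix}\succeq\mathrm{Gram}(\mathbf u_i,\mathbf v_i),\qquad\begin{bmatrix}z_i&c_{ij}\\c_{ij}&z_j\end{bmatrix}\succeq\mathrm{Gram}(\mathbf u_i,\mathbf u_j), \tag{3}$$

$$z_i=\langle\mathbf b_i,\mathbf u_i\rangle+s_if_i+\sum_jW_{ij}c_{ij}. \tag{4}$$

By Schur complements, (3) consists of at most $n+m$ linear matrix inequalities of order $d+2$. There are $O(nd+m)$ variables, against $\Theta(n^2d^2)$ in $Y$. Let $\mathcal F_{\rm loc}$ be the convex set of feasible vectors $f$.

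A lifted strategy gives a feasible point. Take the first $d$ columns for $U$ and $V$, and the full lifted inner products for $z,f,c$. Equation (4) is then the inner product of (1) with the lifted interest of user $i$. Therefore

$$\mathcal F\subseteq\mathcal F_{\rm sdp}\subseteq\mathcal F_{\rm loc}. \tag{5}$$

## 4. OPTIMAL RECOMMENDATIONS

We first show how to replace many features by one, an operation we call *folding*. We then use it to reverse the inclusions in (5).

### 4.1 Folding

Fix an inoffensive item $\mathbf e$, and let $h_i(\eta)=a_i+\sum_jW_{ij}\eta_j$ for $\eta\in\mathbb R^n$. A *certificate* is a triple $\rho,\varphi,r\in\mathbb R^n$ with $\rho,r\ge0$ and

$$|\varphi_i|\le\rho_ir_i,\qquad\rho_i^2\le\rho_ih_i(\rho)+s_i\varphi_i\qquad\text{for all }i. \tag{6}$$

**LEMMA 2.** *For every certificate there are $\xi,\eta\in\mathbb R^n$ with*

$$\eta_i=h_i(\eta)+s_i\xi_i,\qquad|\xi_i|\le r_i,\qquad\eta_i\xi_i=\varphi_i\qquad\text{for all }i.$$

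PROOF. For $h\ge h_i(\rho)\ge0$, the polynomial $t^2-ht-s_i\varphi_i$ is nonpositive at $t=\rho_i$. Its larger root

$$\Phi_i(h)=\tfrac12\Big(h+\sqrt{h^2+4s_i\varphi_i}\Big)$$

is therefore real and at least $\rho_i$. Whatever the sign of $s_i$, this root is continuous and nondecreasing in $h$, and is at most $h+\sqrt{|s_i\varphi_i|}$.

Iterate $\eta_i\leftarrow\Phi_i(h_i(\eta))$ from $\eta=\rho$. The iterates are nondecreasing, and they are bounded because the rows of $W$ sum to $\beta<1$. Their limit satisfies $\eta\ge\rho$ and $\eta_i^2=\eta_ih_i(\eta)+s_i\varphi_i$.

If $\eta_i>0$, set $\xi_i=\varphi_i/\eta_i$. Both equations hold, and $|\xi_i|\le\rho_ir_i/\eta_i\le r_i$. If $\eta_i=0$, then $\rho_i=\varphi_i=0$, so $h_i(\eta)=\Phi_i(h_i(\eta))=0$. In this case set $\xi_i=0$. ∎

For a possibly lifted vector $\mathbf p$, let $\mathbf p'$ be its projection onto the orthogonal complement of $\mathbf e$ within the original $\mathbb R^d$. Let $\hat{\mathbf p}=\mathbf p-\mathbf p'$, which consists of the $\mathbf e$-component and the extra features. Every lifted strategy has its own certificate,

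$$\rho_i=\|\hat{\mathbf u}_i\|,\qquad\varphi_i=\langle\hat{\mathbf u}_i,\hat{\mathbf v}_i\rangle,\qquad r_i=\|\hat{\mathbf v}_i\|, \tag{7}$$

since (1) and the Cauchy–Schwarz inequality give

$$\rho_i^2-s_i\varphi_i=a_i\langle\mathbf e,\hat{\mathbf u}_i\rangle+\sum_jW_{ij}\langle\hat{\mathbf u}_i,\hat{\mathbf u}_j\rangle\le\rho_ih_i(\rho). \tag{8}$$

### 4.2 Exactness

**THEOREM 1.** *Fix the inherent profiles $\mathbf u_1^0,\dots,\mathbf u_n^0$ in the large-catalog model.*

*(a) If an inoffensive item exists, then $\mathcal F=\mathcal F_{\rm sdp}=\mathcal F_{\rm loc}$ for every $P$, every $\beta<1$, and all $\alpha_i,\gamma_i,\delta_i$. In particular, $\mathcal F$ is convex and both relaxations are exact.*

*(b) If the margin is positive, the welfare SDP has a unique optimal solution, and it has rank one.*

*(c) If no inoffensive item exists, there are an ergodic $P$ and parameters $\beta,\alpha_i,\gamma_i,\delta_i$ for which the SDP value exceeds the optimal welfare.*

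PROOF. (a) Take a feasible point of the local relaxation, and set

$$\rho_i=\sqrt{z_i-\|\mathbf u_i'\|^2},\qquad\varphi_i=f_i-\langle\mathbf u_i',\mathbf v_i'\rangle,\qquad r_i=\sqrt{1-\|\mathbf v_i'\|^2}.$$

Subtract the Gram matrices of the primed vectors from both sides of (3). This shows that the square roots are real, and that

$$|\varphi_i|\le\rho_ir_i,\qquad\langle\mathbf u_i,\mathbf e\rangle\le\rho_i,\qquad c_{ij}-\langle\mathbf u_i',\mathbf u_j'\rangle\le\rho_i\rho_j.$$

Now take the inner product of (1) with $\mathbf u_i'$ and subtract it from (4):

$$\rho_i^2=a_i\langle\mathbf u_i,\mathbf e\rangle+s_i\varphi_i+\sum_jW_{ij}\big(c_{ij}-\langle\mathbf u_i',\mathbf u_j'\rangle\big)\le\rho_ih_i(\rho)+s_i\varphi_i.$$

Thus $(\rho,\varphi,r)$ is a certificate. With $\xi,\eta$ from Lemma 2, recommend $\mathbf v_i'+\xi_i\mathbf e$ to user $i$. This vector has norm at most one. By (1), the resulting interest is $\mathbf u_i'+\eta_i\mathbf e$, so her utility is $\langle\mathbf u_i',\mathbf v_i'\rangle+\varphi_i=f_i$. Hence $\mathcal F_{\rm loc}\subseteq\mathcal F$.

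(b) Let $Y$ be optimal, let $[V,Z]$ be its lifted strategy from Lemma 1, and form the certificate (7). No certificate with the same $r$ has a larger $\sum_i\varphi_i$, since folding it would give a strategy whose welfare exceeds the SDP value. Note also that increasing $\rho_i$ preserves (6) for all other users.

We claim that each $\hat{\mathbf v}_i$ is a multiple of $\mathbf e$. This is clear if $r_i=0$, so let $r_i>0$.

If $\rho_i=0$, we could reset $\rho_i=a_i/2$ and $\varphi_i=\rho_i\min(r_i,a_i/2)$. This preserves (6), as $|s_i|\le1$, and increases $\varphi_i$. So $\rho_i>0$. If (8) were strict, we could increase $\rho_i$ slightly and then increase $\varphi_i$ slightly. So (8) is an equality.

Since $a_i>0$, equality forces $\hat{\mathbf u}_i$, and every $\hat{\mathbf u}_j$ with $W_{ij}>0$, to be a multiple of $\mathbf e$. If $s_i\ne0$, the claim follows from (1). If $s_i=0$, then $\varphi_i$ must equal its upper bound $\rho_ir_i$, so $\hat{\mathbf v}_i$ is parallel to $\hat{\mathbf u}_i$. The claim follows again.

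Hence $Z=0$. The positive semidefinite matrix $X-xx^T$ then has trace zero, so $X=xx^T$. Recommending a small positive multiple of $\mathbf e$ to everyone has positive welfare, so $x\ne0$, and $Y\succeq0$ forces $y_0=1$. Thus every optimum has the form $(x,1)(x,1)^T$. Two distinct optima would have an optimal midpoint of rank two, so the optimum is unique.

(c) By Stiemke's theorem of the alternative, there are $\theta_i>0$ such that the vectors $\mathbf p_i=\theta_i\mathbf u_i^0$ sum to zero. For small $\varepsilon>0$ take $P_{ij}=1/n$, $\beta=1/2$, $\alpha_i=\varepsilon\theta_i$, and $\gamma_i-\delta_i=1/2$. Let $\bar{\mathbf v}$ be the average of the $\mathbf v_i$. Then (1) gives $\mathbf u_i=\varepsilon\mathbf p_i/2+(\mathbf v_i+\bar{\mathbf v})/4$. For ordinary and lifted strategies alike,

$$4G=2n+\varepsilon^2\sum_i\|\mathbf p_i\|^2-L,\qquad L=2\sum_i\big(1-\|\mathbf v_i\|^2\big)+\sum_i\|\mathbf v_i-\bar{\mathbf v}-\varepsilon\mathbf p_i\|^2.$$

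The lifted strategy with rows $(\varepsilon\mathbf p_i,\sqrt{1-\varepsilon^2\|\mathbf p_i\|^2})$ has $L=O(\varepsilon^4)$.

Suppose the SDP were exact along a sequence $\varepsilon\to0$. Then some ordinary strategies would also have $L=O(\varepsilon^4)$. They would satisfy $\|\mathbf v_i\|^2=1-O(\varepsilon^4)$ and $\mathbf v_i=\bar{\mathbf v}+\varepsilon\mathbf p_i+O(\varepsilon^2)$, so

$$1=\|\bar{\mathbf v}\|^2+2\varepsilon\langle\bar{\mathbf v},\mathbf p_i\rangle+O(\varepsilon^2).$$

Averaging over $i$ gives $\|\bar{\mathbf v}\|^2=1+O(\varepsilon^2)$, and hence $\langle\bar{\mathbf v},\mathbf p_i\rangle=O(\varepsilon)$. A limit point of $\bar{\mathbf v}$ is a unit vector orthogonal to every $\mathbf u_i^0$. It is inoffensive, a contradiction. ∎

### 4.3 Special Cases and Consequences

**One nonnegative feature.** The attraction-dominant case of [16] requires $\gamma_i>\delta_i$ for all users and nonnegativity of all features. Theorem 1 removes the first requirement and needs the second for only one feature. For example, if item bias is carried as a coordinate of the item profile, every user has a 1 in that coordinate. Profiles drawn from $[0,1]^d$, as in Section 6.1 of [16], satisfy (b) almost surely when all $\alpha_i>0$. We have not tested the profiles learned from real data in that paper.

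**Fairness.** Under (a), maximizing any concave function of the utilities, subject to any convex constraints on them, is a convex program over (1), (3), and (4). This covers max-min welfare, Nash welfare when positive utilities are attainable, and a guaranteed utility for each user.

**Uniform aversion.** Let $\beta=1/2$ and $s_i=s<0$, and take the star with $P_{i1}=1$ for $i>1$ and $P_{1j}=1/n$. The quadratic part of the welfare in each feature is $s\,x^TRx$. Since $R$ is entrywise positive, all couplings are negative, and no change of signs makes those of a triangle nonnegative. Moreover, $R$ has row sums 2 and $R_{i1}\ge1/2$. For $x=(-5,1,\dots,1)$ and $n\ge102$,

$$x^TRx\le50-\tfrac52(n-1)+2(n-1)<0.$$

The form is thus indefinite. In particular, uniform aversion does not always give a convex program, contrary to a remark in Section 4.3 of [16]. Theorem 1 still applies whenever an inoffensive item exists.

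**Arbitrary profiles.** A feature to which everyone is indifferent is an inoffensive item. This gives a statement about all instances.

**COROLLARY 1.** *In every large-catalog instance, $\mathcal F_{\rm sdp}=\mathcal F_{\rm loc}$, and the SDP has an optimal solution of rank at most two. For each $f\in\mathcal F_{\rm sdp}$, a lottery over $2d+1$ strategies gives every user expected utility exactly $\frac d{d+1}f_i$. In particular, some strategy attains at least $\frac d{d+1}$ of the SDP value.*

PROOF. Append a zero feature and apply Theorem 1(a). Every $f\in\mathcal F_{\rm loc}$ is then attained by a lifted strategy with a single extra column. The construction in Lemma 1 turns this into a matrix of rank at most two.

Write $f_i=\sum_{k=1}^{d+1}f_i^k$, where $f_i^k$ is the contribution of column $k$. Choose $k$ uniformly. If $k=d+1$, delete the extra column. Otherwise move the extra column into position $k$ with a random sign, overwriting the old column. Row norms do not increase. The moved column keeps its quadratic contribution, and its linear contribution has mean zero. Given $k$, the expected utility is therefore $f_i-f_i^k$. Averaging over $k$ proves the claim. ∎

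For comparison, a ratio of $1-\Theta(1/d)$ is known for homogeneous positive semidefinite objectives [5].

## 5. NEARLY LINEAR TIME

Folding also lets us avoid solving an SDP. We consider the objectives

$$\Psi(V)=\sum_i\psi_i(f_i(V)),\qquad0\le\psi_i'\le1,\qquad-1\le\psi_i''\le0,$$

which include the social welfare. Square roots and evaluations of $\psi_i'$ count as arithmetic operations.

### 5.1 A Contracting Fold

Assume the margin is at least $\mu\in(0,1]$. The iteration of Lemma 2 need not contract, but it can be made to if utilities are allowed to rise.

Given a certificate with $r\le1$, set $\zeta_i=\varphi_i/\rho_i$, or $\zeta_i=0$ if $\rho_i=0$. Then $|\zeta_i|\le r_i$ and $\rho_i\le h_i(\rho)+s_i\zeta_i$. For $h\ge\mu$, define the *response* $\chi_i(h)$ as follows. In the last row, $x_i(h)$ is the negative solution of $(h+s_ix)x=\varphi_i$.

| Case | $\chi_i(h)$ | $h+s_i\chi_i(h)$ |
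|---|---|---|
| $s_i\ge0$ | $\lvert\zeta_i\rvert$ | $h+s_i\lvert\zeta_i\rvert$ |
| $s_i<0,\ \zeta_i\ge0$ | $\min(\zeta_i,\ h/(2\lvert s_i\rvert))$ | $\max(h+s_i\zeta_i,\ h/2)$ |
| $s_i<0,\ \zeta_i<0$ | $\max(\zeta_i,\ x_i(h))$ | $\min(h+s_i\zeta_i,\ \Phi_i(h))$ |

Call a strategy *upright* if its components $\xi_i=\langle\mathbf v_i,\mathbf e\rangle$ and $\eta_i=\langle\mathbf u_i,\mathbf e\rangle$ satisfy $\eta_i\ge h_i(\eta)/2\ge\mu/2$ for all $i$, and $\xi_i\ge0$ whenever $s_i\ge0$.

**LEMMA 3.** *The map $T(\eta)_i=h_i(\eta)+s_i\chi_i(h_i(\eta))$ is a $\beta$-contraction of $\mathbb R^n_{\ge0}$ in the maximum norm. Suppose the certificate comes from a lifted strategy by (7). Let $\eta$ be the fixed point and $\xi_i=\chi_i(h_i(\eta))$. Then the rows $\mathbf v_i'+\xi_i\mathbf e$ form an upright strategy under which no user has lower utility.*

PROOF. Each entry in the last column of the table is nondecreasing and 1-Lipschitz in $h$, and is at least $h/2$. For the last row this uses $s_i\varphi_i>0$. So $T$ is a monotone $\beta$-contraction. The table also gives $T(\rho)\ge\rho$, so $\eta\ge\rho$. We have $|\xi_i|\le|\zeta_i|\le r_i$, and the conditions for being upright hold.

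It remains to show $\eta_i\xi_i\ge\varphi_i$. Put $h=h_i(\eta)\ge h_i(\rho)$ and $q(x)=(h+s_ix)x$, so that $\eta_i\xi_i=q(\xi_i)$. In the first case, $\eta_i|\zeta_i|\ge\rho_i\zeta_i$. In the second, $\xi_i$ maximizes $q$ on $[0,\zeta_i]$, and $q(\zeta_i)\ge\rho_i\zeta_i$. In the third, $q$ increases on $(-\infty,0]$ and $x_i(h)\le\xi_i\le0$. ∎

We write $\mathrm{Fold}(V)$ for the strategy that Lemma 3 produces from $V$. The next lemma shows that a suboptimal upright strategy always has a nearby improvement.

**LEMMA 4.** *Let $V$ be upright, let $V^*$ be any strategy, and let $t\in[0,1]$. There is a strategy $V_t$ with $f(V_t)\ge(1-t)f(V)+tf(V^*)$, each of whose rows is within $80t/\mu^3$ of the corresponding row of $V$.*

PROOF. We first record two Lipschitz bounds for the response.

(i) It is $(1/\mu)$-Lipschitz in $h$. In the second case, the slope $1/(2|s_i|)$ occurs only where $2|s_i|\ge h\ge\mu$. In the third, the slope is $|x_i|/(h+2s_ix_i)$, and it occurs only where $|x_i|\le1$.

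(ii) Changing $(\zeta_i,\varphi_i)$ to $(\tilde\zeta_i,\tilde\varphi_i)$ changes it by at most $|\zeta_i-\tilde\zeta_i|+|\varphi_i-\tilde\varphi_i|/\mu$. Within the first two cases this is immediate. Within the third, $\partial x_i/\partial\varphi_i=1/(h+2s_ix_i)\le1/\mu$. Between the last two, use the fact that each response lies between zero and its own $\zeta_i$.

Now consider the lifted strategy

$$\Big[(1-t)V+tV^*,\ \sqrt{t(1-t)}\,(V-V^*)\Big].$$

Its interests are given by the same expression in $U$ and $U^*$. Expanding shows that its squared row norms and its utilities are the $(1-t,t)$ averages of those of $V$ and $V^*$. Let $V_t$ be its fold from Lemma 3. The utility bound follows.

Let $\xi,\eta$ and $\xi^*,\eta^*$ be the $\mathbf e$-components for $V$ and $V^*$. The certificate of the lifted strategy has

$$\rho_i^2=(1-t)\eta_i^2+t(\eta_i^*)^2+t(1-t)\|(\mathbf u_i-\mathbf u_i^*)'\|^2,$$

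$$\varphi_i=(1-t)\eta_i\xi_i+t\eta_i^*\xi_i^*+t(1-t)\langle(\mathbf u_i-\mathbf u_i^*)',(\mathbf v_i-\mathbf v_i^*)'\rangle.$$

So $|\rho_i^2-\eta_i^2|\le5t$ and $|\varphi_i-\eta_i\xi_i|\le6t$. Since $\eta_i\ge\mu/2$, we get $|\rho_i-\eta_i|\le10t/\mu$. The identity

$$\eta_i(\zeta_i-\xi_i)=(\eta_i-\rho_i)\zeta_i+\varphi_i-\eta_i\xi_i$$

then gives $|\zeta_i-\xi_i|\le32t/\mu^2$. By (ii), the responses of this certificate and of the certificate of $V$ differ by at most $\kappa=38t/\mu^2$.

Because $V$ is upright, its own response at $h_i(\eta)$ equals $\xi_i$ in all three cases. Thus $\eta$ is the fixed point of its contraction. By (2), the two contractions differ by at most $(1-\beta)\kappa$, so their fixed points differ by at most $\kappa$. By (i), the $\mathbf e$-components of $V_t$ and $V$ differ by at most $\kappa+\kappa/\mu\le76t/\mu^3$. The primed components differ by at most $2t$. ∎

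### 5.2 Folded Gradient Ascent

We scale each user's step by her influence, $D_i=1+|s_i|\sum_jR_{ji}$. Note that $\sum_iD_i\le2n$.

> **Algorithm 1: FOLDED GRADIENT ASCENT**
>
> $V\leftarrow0$;
> **repeat** $k$ times:
> 1. $V\leftarrow\mathrm{Fold}(V)$;
> 2. compute $U$ and $w_i=\psi_i'(f_i(V))$ for all $i$;
> 3. $\mathbf g_i\leftarrow w_i\mathbf u_i+s_i\sum_jR_{ji}w_j\mathbf v_j$ for all $i$;
> 4. $\mathbf v_i\leftarrow$ the projection of $\mathbf v_i+\mathbf g_i/(3D_i)$ onto the unit ball, for all $i$;
>
> **return** $V$.

**THEOREM 2.** *If the margin is at least $\mu>0$, then $k$ iterations of Algorithm 1 come within $O(n/(\mu^6k))$ of the maximum of $\Psi$. Given any inoffensive item and $\varepsilon\in(0,1/2]$, a strategy within $\varepsilon n$ of the maximum can be computed deterministically in*

$$O\Big(\frac{md}{\varepsilon^7(1-\beta)^7}\log\frac n{\varepsilon(1-\beta)}\Big)$$

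*arithmetic operations.*

PROOF. Let $V$ and $V+\dot V$ be strategies. Put $\dot U=RS\dot V$ and $\|\dot V\|_D^2=\sum_iD_i\|\dot{\mathbf v}_i\|^2$. The rows of $RS$ have absolute sum at most one, so Cauchy–Schwarz gives

$$\sum_i\big(\|\dot{\mathbf u}_i\|^2+\|\dot{\mathbf v}_i\|^2\big)\le\|\dot V\|_D^2.$$

Along the segment between the two strategies, the first derivative of $f_i$ is at most $\|\dot{\mathbf u}_i\|+\|\dot{\mathbf v}_i\|$ in absolute value, and the second is $2\langle\dot{\mathbf u}_i,\dot{\mathbf v}_i\rangle$. The second derivative of $\Psi$ is therefore at most $3\|\dot V\|_D^2$ in absolute value. Since $\mathbf g$ is the gradient of $\Psi$,

$$\Big|\Psi(V+\dot V)-\Psi(V)-\sum_i\langle\mathbf g_i,\dot{\mathbf v}_i\rangle\Big|\le\tfrac32\|\dot V\|_D^2.$$

Step 4 maximizes $\sum_i\langle\mathbf g_i,\dot{\mathbf v}_i\rangle-\frac32\|\dot V\|_D^2$ over feasible moves. Its output thus has objective at least $\Psi(\tilde V)-3\|\tilde V-V\|_D^2$ for every strategy $\tilde V$.

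Take $\tilde V=V_t$ from Lemma 4, with $V^*$ optimal. Let $E_k$ be the optimality gap after $k$ iterations. The $\psi_i$ are concave and nondecreasing, and folding lowers no utility, so

$$E_{k+1}\le(1-t)E_k+Mt^2\quad\text{for all }t\in[0,1],\qquad M=38400\,n/\mu^6. \tag{9}$$

Induction with $t=2/(k+2)$ gives $E_k\le4M/(k+2)$ for $k\ge1$. This proves the first statement.

For the second, replace $\mathbf b_i$ by $(1-2\varepsilon)\mathbf b_i+\varepsilon(1-\beta)\mathbf e$ and $s_i$ by $(1-2\varepsilon)s_i$. Every utility changes by at most $3\varepsilon$. Put $\mu=\varepsilon(1-\beta)/2$. The new instance has margin at least $2\mu$ and slack at least $2\mu$ in (2). Take $k=\lceil1/(\varepsilon\mu^6)\rceil$ and working accuracy $\tau=\mu/k$.

Products with $R$ and $R^T$ are computed by power series, and the fold by iterating $T$. Each reaches accuracy polynomial in $\tau/n$ after $O(\log(n/\tau)/(1-\beta))$ passes of cost $O(md)$.

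To account for the errors, note that the approximate interests used to form a certificate solve (1) exactly for some $\tilde B$ whose rows are within $\tau$ of those of $B$. This perturbed instance satisfies (2) and has margin at least $\mu$, so (9) applies to it. Once the certificate is fixed, the rest of the iteration depends on the approximated quantities with Lipschitz constants polynomial in $n/\mu$. It can thus be carried out to accuracy $\tau$, and Step 4 keeps the output feasible.

These errors add $O(n\tau/(1-\beta))$ to (9), hence $O(\varepsilon n)$ over all iterations. The final gap is $O(\varepsilon n)$, and rescaling $\varepsilon$ completes the proof. ∎

## 6. HARDNESS WITHOUT AN INOFFENSIVE ITEM

Theorem 1(c) concerns one relaxation. We now show that for $d\ge2$, no efficient method gets past the same boundary unless P = NP.

**THEOREM 3.** *Fix $d\ge2$ and a finite set $\Pi\subset\mathbb Q^d$ in the unit ball that has no inoffensive item. There is an $\varepsilon>0$ such that approximating the optimal large-catalog welfare within $\varepsilon n$ is NP-hard, on instances with all inherent profiles in $\Pi$, ergodic $P$, and $\beta=1/2$.*

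PROOF. Max-Cut is APX-hard on cubic graphs [1]. Hence, for some $\varepsilon_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph with edge set $E$ within $\varepsilon_0|E|$.

Replace each edge $xy$ by a path $x,p,q,y$ of three *links*. Give the original vertices color 1, and give $p,q$ colors 2 and 3. Assign to the colors the unit axes

$$\mathbf w_1=(1,0),\qquad\mathbf w_2=(-\tfrac35,\tfrac45),\qquad\mathbf w_3=(-\tfrac35,-\tfrac45),$$

padded with zeros. Their pairwise inner products are negative, and each has a rational orthonormal basis of its orthogonal complement. As $\Pi$ has no inoffensive item, $\mathrm{conv}(\Pi)$ contains a ball about the origin of some rational radius $\kappa\in(0,1]$.

We use three kinds of users. Those with $\alpha_i=0$ may be given any profile in $\Pi$.

- *Sources.* For each $\boldsymbol\pi\in\Pi$, one user has this profile, $\alpha_i=1$, and $P_{ii}=1$. Her interest is always $\boldsymbol\pi$.
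- *Vertex users.* Each vertex $x$ of the subdivided graph has $\gamma_x=1$ and $P_{xx}=1$. Thus $\mathbf u_x=\mathbf v_x$.
- *Followers.* These have $\gamma_i=\delta_i=1/2$ and influence nobody. The best utility of a follower is $\frac12\|\sum_jP_{ij}\mathbf u_j\|$.

For each link $xy$, one follower puts weight $1/2$ on each end and earns $\|\mathbf v_x+\mathbf v_y\|/4$. For each vertex $x$, each basis vector $\mathbf o$ orthogonal to its axis, and each sign, we add $K$ followers who earn $\|\mathbf v_x\pm\kappa\mathbf o\|/4$. They put weight $1/2$ on $x$ and spread the rest over the sources.

After optimizing over sources and followers, the welfare is convex in the $\mathbf v_x$. So we may take them to be unit vectors. For a unit vector $\mathbf v$, the inequality $\sqrt{1+y}+\sqrt{1-y}\le2-y^2/4$ gives

$$\|\mathbf v+\kappa\mathbf o\|+\|\mathbf v-\kappa\mathbf o\|\le2\sqrt{1+\kappa^2}-\kappa^2\langle\mathbf v,\mathbf o\rangle^2/3.$$

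Let $\theta$ be the distance from $\mathbf v_x$ to the nearer of the two unit vectors on its axis. Then $\sum_{\mathbf o}\langle\mathbf v_x,\mathbf o\rangle^2\ge\theta^2/2$. Moving $\mathbf v_x$ to that point gains at least $K\kappa^2\theta^2/24$ from its own followers and loses at most $3\theta/4$ on its links. The net loss is at most $4/(K\kappa^2)$. There are at most $3|E|$ vertex users, so restricting all of them to their axes loses at most $12|E|/(K\kappa^2)$.

On the axes, a strategy is a choice of signs, and each link is worth most when its ends have opposite signs. Equal signs lose $1/10$ on a middle link and $1/(2\sqrt5)>1/10$ on an outer link. The signs along a path can alternate exactly when its endpoints have opposite signs. The best restricted welfare is therefore an explicit constant plus one tenth of the maximum cut.

Choose the constant $K$ so that $12/(K\kappa^2)\le\varepsilon_0/40$. Then $n=O(|E|)$. To make $P$ ergodic, mix it with the uniform matrix at weight $\tau$, which changes each utility by at most $2\tau$. For sufficiently small constants $\tau$ and $\varepsilon$, an estimate of the welfare within $\varepsilon n$ estimates the maximum cut within $\varepsilon_0|E|$. ∎

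Theorems 2 and 3 give a dichotomy. For $d\ge2$ and $\beta=1/2$, each fixed finite set of rational profiles admits either a nearly linear time additive approximation scheme or, unless P = NP, no polynomial time one.

As an example, let $\Pi$ consist of the coordinate vectors and $-\mathbf 1/d$. The reduction needs only one user of the last type. So the problem is hard even when all users but one have nonnegative profiles.

## 7. PRODUCT CATALOGS

Lu et al. note that their method does not extend to the linear constraints of a finite catalog. We solve one such case, in which features can be combined freely. Suppose the catalog's convex hull is a product of rational intervals in $[-1,1]$, as when every combination of $d$ binary tags is available. A strategy now has its rows in this box. This includes the large-catalog model with $d=1$.

**THEOREM 4.** *For such catalogs, with arbitrary profiles, network, and behaviors, a strategy within $\varepsilon$ of the optimal welfare can be computed in time polynomial in the input size, $1/\varepsilon$, and $1/(1-\beta)$.*

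The problem separates over features. We therefore consider scalars $v_i\in I_i\subseteq[-1,1]$, allowing the intervals to depend on $i$ and to be single points. Let OPT denote the optimal welfare.

### 7.1 A Relaxation in Convex Order

For bounded random variables, write $X\le_{\rm cx}Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for all convex $\psi$. Equivalently, the means agree and $\mathbb E(X-c)^+\le\mathbb E(Y-c)^+$ for all $c$. Let $X^\uparrow$ be the nondecreasing quantile function of $X$, viewed as a random variable on $(0,1)$. We use four standard facts [20, 22].

- **(F1)** If $X\le_{\rm cx}Y$, there is a coupling with $\mathbb E[Y\mid X]=X$. Hence, if also $\mathbb EX^2=\mathbb EY^2$, the two laws agree.
- **(F2)** $\mathbb E[XY]\le\mathbb E[X^\uparrow Y^\uparrow]$ and $X+Y\le_{\rm cx}X^\uparrow+Y^\uparrow$.
- **(F3)** If $X_j\le_{\rm cx}Y_j$ and $w_j\ge0$, then $\sum_jw_jX_j^\uparrow\le_{\rm cx}\sum_jw_jY_j^\uparrow$.
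- **(F4)** If $X-Y$ lies in a closed interval almost surely, so does $X^\uparrow-Y^\uparrow$.

Fix $0<\tau\le1-\beta$ with $1/\tau$ an integer. A *relaxed solution* gives each user a joint law of $(u_i,v_i,\nu_i)$ on $[-2,2]\times I_i\times[-\tau,\tau]$ such that

$$u_i-s_iv_i\ \le_{\rm cx}\ H_i:=b_i+\nu_i^\uparrow+\sum_jW_{ij}u_j^\uparrow. \tag{10}$$

Its *value* is $\sum_i\mathbb E[u_iv_i]$. The variable $\nu_i$ will absorb rounding errors.

The next proof sorts the items of attracted users, and the interests of aversive users.

**LEMMA 5.** *Every relaxed solution has value at most $\mathrm{OPT}+n\tau/(1-\beta)$.*

PROOF. The relaxed solutions of at least the given value form a weakly compact set, because weak convergence implies almost everywhere convergence of quantile functions. Choose one that maximizes $\sum_i\mathbb Eu_i^2$.

Fix $i$. By (F1), there is a variable $\tilde H$ with the law of $H_i$ such that $\mathbb E[\tilde H\mid u_i,v_i]=u_i-s_iv_i$. To obtain it, sample $\tilde H$ from its conditional law given $u_i-s_iv_i$. Put $\tilde u=\tilde H+s_iv_i$. Then $\mathbb E[\tilde u\mid u_i,v_i]=u_i$, so

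$$u_i\le_{\rm cx}\tilde u,\qquad\mathbb E[\tilde uv_i]=\mathbb E[u_iv_i].$$

Also $\tilde H^\uparrow=H_i$ almost everywhere, since $H_i$ is nondecreasing. We define new variables on $(0,1)$.

If $s_i\ge0$, let $v_i^\circ=v_i^\uparrow$ and $u_i^\circ=H_i+s_iv_i^\circ$. By (F2), $\tilde u\le_{\rm cx}u_i^\circ$ and $\mathbb E[u_i^\circ v_i^\circ]\ge\mathbb E[\tilde uv_i]$.

If $s_i<0$, let $u_i^\circ=\tilde u^\uparrow$ and $v_i^\circ=(u_i^\circ-H_i)/s_i$. Then $v_i^\circ\in I_i$ by (F4), and (F2) gives

$$\mathbb E[u_i^\circ v_i^\circ]=\frac{\mathbb E[\tilde u^\uparrow H_i]-\mathbb E\tilde u^2}{|s_i|}\ge\frac{\mathbb E[\tilde u\tilde H]-\mathbb E\tilde u^2}{|s_i|}=\mathbb E[\tilde uv_i].$$

In both cases $u_i^\circ$ is nondecreasing, $u_i\le_{\rm cx}u_i^\circ$, and $u_i^\circ-s_iv_i^\circ=H_i$. By (2), $|u_i^\circ|\le1-\beta+\tau+2\beta\le2$. By (F3), the triples $(u_i^\circ,v_i^\circ,\nu_i^\uparrow)$ form a relaxed solution, and its value is no smaller.

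Maximality and (F1) now force $u_i^\circ=u_i^\uparrow$ almost everywhere, for every $i$. Hence, for almost every $\omega\in(0,1)$,

$$u^\circ(\omega)=b+\nu^\uparrow(\omega)+Sv^\circ(\omega)+Wu^\circ(\omega).$$

The true interests under the strategy $v^\circ(\omega)$ thus differ from $u^\circ(\omega)$ by at most $\tau/(1-\beta)$ in each entry. Averaging the welfare of this strategy over $\omega$ proves the lemma. ∎

### 7.2 Solving the Relaxation

PROOF OF THEOREM 4. Restrict $u_i$ to the grid $\Lambda=\tau\mathbb Z\cap[-2,2]$ and $\nu_i$ to $\{\pm\tau\}$. Restrict $v_i$ to a grid of $O(1/\tau)$ points in $I_i$ that contains the endpoints and has spacing at most $\tau$. The value is linear in the polynomially many probabilities.

We claim that (10) is equivalent to equality of means together with the linear inequalities

$$\mathbb E\Big(u_i-s_iv_i-b_i-k_0-\sum_jW_{ij}k_j\Big)^+\le\mathbb E(\nu_i-k_0)^++\sum_jW_{ij}\,\mathbb E(u_j-k_j)^+ \tag{11}$$

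for all $k_0\in\{\pm\tau\}$ and $k\in\Lambda^n$. Put $c=b_i+k_0+\sum_jW_{ij}k_j$. By subadditivity, the right side of (11) is at least $\mathbb E(H_i-c)^+$. So (10) implies (11).

The right side equals $\mathbb E(H_i-c)^+$ when $(k_0,k)=(\nu_i^\uparrow(\omega),u^\uparrow(\omega))$ for some $\omega$, because the quantile functions then cross their thresholds together. There are $O(n/\tau)$ such vectors. For them, (11) states that

$$\mathbb E(u_i-s_iv_i-c)^+\le\mathbb E(H_i-c)^+$$

at every atom $c$ of $H_i$. Between consecutive atoms, the left side is convex and the right side is affine. Beyond the extreme atoms, the right side has slope $-1$ or $0$, while the left side has slope in $[-1,0]$. The inequality therefore holds for all $c$, which proves the claim.

Checking these $O(n/\tau)$ inequalities for each user is a polynomial time separation oracle. The ellipsoid method [12] thus computes the optimum of this linear program in polynomial time. Call it LP.

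Now round an optimal strategy and its interests to the grids. The residual in (1) is at most $(1+|s_i|+\beta)\tau/2\le\tau$, and we let it be the mean of $\nu_i$. Then (10) holds by Jensen's inequality, and the value is at least $\mathrm{OPT}-n\tau$. Together with Lemma 5,

$$|\mathrm{LP}-\mathrm{OPT}|\le n\tau/(1-\beta).$$

To find a strategy, process the users in order. Replace $I_i$ by the grid point that gives the largest value of LP. Some grid point lowers OPT by at most $n\tau$, so the chosen one lowers it by at most $3n\tau/(1-\beta)$. The total loss over $n$ users and $d$ features is at most $3n^2d\tau/(1-\beta)$. Choosing $\tau$ of order $\varepsilon(1-\beta)/(n^2d)$ completes the proof. ∎

## 8. CONCLUSIONS

For stationary recommendations from a large catalog, one item that nobody inherently dislikes makes the SDP relaxation exact, whatever the network and the mix of attraction and aversion. No weaker condition on the profiles does so. With at least two features and a fixed finite set of rational profiles, the same condition separates nearly linear time approximation from NP-hardness. For product catalogs, an additive approximation scheme needs no such condition.

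Several questions remain. The powers of $1/\varepsilon$ and $1/(1-\beta)$ in Theorem 2 are unlikely to be optimal, and we have not evaluated Algorithm 1 experimentally. Our negative results are worst-case, and the SDP may often be exact for random profiles that surround the origin. We do not know which catalogs other than balls and boxes permit similar results. Finally, a recommender that varies its distribution over time can exploit aversion in ways that a stationary one cannot, and our results do not cover such policies.
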